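# A Short Convergence Proof of the Proximal Alternating Direction Method with Relaxed Proximal Parameters for Least Squares Covariance Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal alternating direction method for finding the nearest positive semidefinite matrix that satisfies given linear constraints. Xu, Zhang, Huang, and Yang proved that, under Slater's condition, its primal and dual iterates converge for every penalty parameter $\beta>0$ and all proximal parameters $r,s>-1/2$. We give a short proof of this theorem. Two projection inequalities and the square of the multiplier update are added, and the three inner products that survive are bounded by sums of squares. This shows directly that the primal errors are square summable, without auxiliary operators or block matrices. Two scalar examples show that $-1/2$ cannot be lowered, for either parameter, if the bound is to hold for all $\beta>0$.

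## 1. Introduction

The subject of this paper is the matrix nearness problem

$$\min_X\left\{\tfrac12\|X-C\|^2 \;\middle|\; X\in S_+^n\cap S_B\right\},\tag{1}$$

where $S_+^n$ is the cone of symmetric positive semidefinite $n\times n$ matrices and

$$S_B=\{X\in R^{n\times n}\mid \operatorname{Tr}(A_iX)=b_i,\ 1\le i\le p;\ \ \operatorname{Tr}(G_jX)\le d_j,\ 1\le j\le m\}.\tag{2}$$

The matrices $C$, $A_i$, and $G_j$ are symmetric. We write $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$, and $\|\cdot\|$ is the Frobenius norm. We assume Slater's condition in the form that $S_B$ contains a symmetric positive definite matrix. The unique solution of (1) is denoted by $X^*$.

Problem (1) is known as least squares covariance adjustment [1], and it includes the nearest correlation matrix problem [2]. Newton-type methods were developed by Qi and Sun [3] and by Gao and Sun [4]. He, Xu, and Yuan [5] treated large instances by the alternating direction method (ADM), which goes back to Gabay and Mercier [6]. The proximal ADM [7, 8] adds a quadratic term to each subproblem, classically with positive weights $r$ and $s$. Xu, Zhang, Huang, and Yang [9, Theorem 5] showed that for problem (1) it suffices to have $r,s>-1/2$, with any penalty parameter $\beta>0$. Their proof passes through three lemmas and a contraction theorem, stated in terms of three auxiliary maps and three block matrices.

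Negative proximal terms have since been studied for much more general problems. Li, Sun, and Toh [10] analyzed a majorized ADM with indefinite proximal terms, and Gu and Yamashita [11] allowed such a term to vary with the iteration. Recently, Zhang, Liu, and Zhang [12] wrote the majorized ADM as a preconditioned forward–backward iteration and proved convergence by cocoercivity in the metric of the preconditioner. After a cyclic shift of the three updates, their result also gives the range $r,s>-1/2$ for problem (1). The analyses in [9–12] all measure the progress of an iteration by a quadratic form in the differences of successive iterates. They therefore have to construct this form and control its sign.

We show that this step can be omitted for problem (1). If progress is measured by the primal errors themselves, the required estimate follows in a few lines from the projection formulas, and the constant $-1/2$ comes from the scalar condition $1+r-|r|>0$.

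The ingredients have precedents. For $r,s\ge0$, our Lemma 1 is a weakened special case of an estimate for the semi-proximal ADM; see Chen, Sun, and Toh [13, Proposition 4.1], which builds on Fazel et al. [14]. Bounding an indefinite cross term by means of the absolute value of its weight appears in [11, Lemma 2.4], where it is applied to successive differences. The final cluster point argument is the standard one associated with Opial [15] and is also used in [9]. Our contribution is the direct derivation for both signs of $r$ and $s$, and the shorter proof that results.

Section 2 recalls the method, and Section 3 identifies its fixed points. The convergence proof is in Section 4. Section 5 contains the two examples, and Section 6 concludes the paper.

## 2. Proximal Alternating Direction Method

For a nonempty closed convex set $S\subset R^{n\times n}$, the projection $P_S$ is characterized by

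$$Z=P_S(U)\iff Z\in S\ \text{ and }\ \langle Z'-Z,\,U-Z\rangle\le0\quad\forall Z'\in S.\tag{3}$$

Writing (3) for $U$ with $Z'=P_S(V)$, and for $V$ with $Z'=P_S(U)$, and adding gives the familiar inequality

$$\|P_S(U)-P_S(V)\|^2\le\langle P_S(U)-P_S(V),\,U-V\rangle.\tag{4}$$

In particular, $P_S$ is continuous.

As in [9], problem (1) is split into

$$\min\left\{\tfrac12\|X-C\|^2+\tfrac12\|Y-C\|^2\;\middle|\;X=Y,\ X\in S^n_+,\ Y\in S_B\right\}.\tag{5}$$

The proximal ADM minimizes the augmented Lagrangian of (5) first in $X$ and then in $Y$, with the added terms $\frac r2\|X-X^k\|^2$ and $\frac s2\|Y-Y^k\|^2$, and then updates the multiplier. The parameters are always taken so that $\beta$, $1+\beta+r$, and $1+\beta+s$ are positive; the last two conditions are automatic when $r,s>-1/2$. The iteration is then [9, (20)–(22)]

$$X^{k+1}=P_{S_+^n}\left(\frac{C+rX^k+\beta Y^k+\Lambda^k}{1+\beta+r}\right),\tag{6}$$

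$$Y^{k+1}=P_{S_B}\left(\frac{C+\beta X^{k+1}+sY^k-\Lambda^k}{1+\beta+s}\right),\tag{7}$$

$$\Lambda^{k+1}=\Lambda^k-\beta\,(X^{k+1}-Y^{k+1}).\tag{8}$$

With $w^k=(X^k,Y^k,\Lambda^k)$, we abbreviate (6)–(8) as $w^{k+1}=T(w^k)$. The map $T$ is continuous on $(R^{n\times n})^3$.

## 3. Converting Problem (1) to a Fixed Point Problem

The KKT system of (5), which is [9, (18)-(19)], asks for $(X,Y,\Lambda)\in S^n_+\times S_B\times R^{n\times n}$ such that

$$\begin{aligned}
\langle X'-X,\;X-C-\Lambda\rangle&\ge0\quad\forall X'\in S^n_+,\\
\langle Y'-Y,\;Y-C+\Lambda\rangle&\ge0\quad\forall Y'\in S_B,\\
X&=Y.
\end{aligned}\tag{9}$$

Adding the two inequalities with $X'=Y'\in S^n_+\cap S_B$ and using (3) shows that every solution has $X=Y=X^*$.

*The solutions of (9) are exactly the fixed points of $T$.* Indeed, $(X,Y,\Lambda)$ is a fixed point if and only if $X=Y$ and

$$X=P_{S^n_+}\left(X-\frac{X-C-\Lambda}{1+\beta+r}\right),\qquad Y=P_{S_B}\left(Y-\frac{Y-C+\Lambda}{1+\beta+s}\right).$$

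By (3), this is (9).

Slater's condition serves only to make (9) solvable, a standard fact that is also the starting point in [9]. For completeness, recall that if a polyhedron meets the relative interior of a convex set, then the normal cone of their intersection is the sum of their normal cones [16, Corollary 23.8.1]. Hence $C-X^*=U+V$, where $U$ and $V$ are normal at $X^*$ to $S^n_+$ and $S_B$, respectively. Then $(X^*,X^*,U-V)$ solves (9).

## 4. Main Results

Let $\{w^k\}$ be generated by (6)–(8). Given a solution $w^*=(X^*,X^*,\Lambda^*)$ of (9), put

$$x_k=X^k-X^*,\qquad y_k=Y^k-X^*,\qquad\lambda_k=\Lambda^k-\Lambda^*,$$

$$E_k=|r|\,\|x_k\|^2+(\beta+|s|)\,\|y_k\|^2+\beta^{-1}\|\lambda_k\|^2.$$

**Lemma 1.** *For every solution $w^*$ of (9) and every $k\ge0$,*

$$E_{k+1}+2(1+r-|r|)\|x_{k+1}\|^2+2(1+s-|s|)\|y_{k+1}\|^2\le E_k.\tag{10}$$

*Proof.* We compare the step $w^{k+1}=T(w^k)$ with the step $w^*=T(w^*)$. Applying (4) to (6) and (7), and squaring $\lambda_{k+1}=\lambda_k-\beta(x_{k+1}-y_{k+1})$, we obtain

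$$\begin{aligned}
2(1+\beta+r)\|x_{k+1}\|^2&\le2\langle x_{k+1},\;rx_k+\beta y_k+\lambda_k\rangle,\\
2(1+\beta+s)\|y_{k+1}\|^2&\le2\langle y_{k+1},\;\beta x_{k+1}+sy_k-\lambda_k\rangle,\\
\beta^{-1}\|\lambda_{k+1}\|^2&=\beta^{-1}\|\lambda_k\|^2-2\langle x_{k+1}-y_{k+1},\lambda_k\rangle+\beta\|x_{k+1}-y_{k+1}\|^2.
\end{aligned}$$

When the three lines are added, the inner products with $\lambda_k$ cancel, and so do the terms $\pm2\beta\langle x_{k+1},y_{k+1}\rangle$. This leaves

$$\begin{aligned}
&(2+\beta+2r)\|x_{k+1}\|^2+(2+\beta+2s)\|y_{k+1}\|^2+\beta^{-1}\|\lambda_{k+1}\|^2\\
&\qquad\le\beta^{-1}\|\lambda_k\|^2+2r\langle x_{k+1},x_k\rangle+2\beta\langle x_{k+1},y_k\rangle+2s\langle y_{k+1},y_k\rangle\\
&\qquad\le E_k+(\beta+|r|)\|x_{k+1}\|^2+|s|\,\|y_{k+1}\|^2,
\end{aligned}$$

where the last step applies $2t\langle u,v\rangle\le|t|(\|u\|^2+\|v\|^2)$ to each inner product. Moving the last two terms to the left gives (10). □

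The convergence theorem of [9] now follows.

**Theorem 2.** *Suppose that (9) has a solution, as it does under Slater's condition. Let $\beta>0$, $r>-1/2$, and $s>-1/2$. Then, from any starting point, the sequence $\{(X^k,Y^k,\Lambda^k)\}$ generated by (6)–(8) converges to a solution of (9).*

*Proof.* For $t>-1/2$ we have $1+t-|t|=\min\{1,1+2t\}>0$. So $E_k$ is nonincreasing, and summing (10) gives $\sum_k(\|x_k\|^2+\|y_k\|^2)<\infty$. Therefore $X^k\to X^*$ and $Y^k\to X^*$.

Since $\|\lambda_k\|^2\le\beta E_0$, some subsequence $\Lambda^{k_j}$ has a limit $\bar\Lambda$. By (8), $\Lambda^{k_j+1}$ has the same limit. Thus both $w^{k_j}$ and $T(w^{k_j})$ tend to $\bar w=(X^*,X^*,\bar\Lambda)$. By continuity $T(\bar w)=\bar w$, so $\bar w$ solves (9).

Now take $w^*=\bar w$ in Lemma 1. The corresponding $E_k$ is nonincreasing and $E_{k_j}\to0$. Hence $\|\Lambda^k-\bar\Lambda\|^2\le\beta E_k\to0$, and $w^k\to\bar w$. □

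*Remark 3.* Strong convexity of the objective supplies the term $2\|x_{k+1}\|^2+2\|y_{k+1}\|^2$ in (10). In [9, (49)-(50)] this term is exchanged for squared differences of successive iterates. That exchange leads to an enlarged metric, a nondiagonal matrix acting on $w^k-w^{k+1}$, a determinant test, and an eigenvalue bound. We keep the term, so none of these is needed. The weights in $E_k$ need not be guessed either, since they are the coefficients produced by bounding the three inner products.

*Remark 4.* Lemma 1 and Theorem 2 use no property of $S^n_+$ and $S_B$ other than (3). They hold for any two closed convex sets in a Euclidean space for which (9) is solvable.

## 5. Examples

The inner products in Lemma 1 were bounded rather crudely, so one may ask whether the constant $-1/2$ is an artifact of the proof. The following examples show that it is not. Both have $n=1$ and satisfy Slater's condition, and both use the fact that

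$$t<-\tfrac12,\quad\beta=-2-4t\qquad\Longrightarrow\qquad\beta>0,\quad 1+\beta+t=\tfrac\beta2-t>0.\tag{11}$$

*Example 5.* Let $r<-1/2$, $s>-1/2$, and $\beta=-2-4r$. Take $C=1$, $S_B=\{1\}$, and

$$X^k=1+(-1)^k,\qquad Y^k=1,\qquad\Lambda^k=-(-1)^k\beta/2.$$

By (11), the argument of the projection in (6) equals $1-(-1)^k=X^{k+1}\ge0$. Equations (7) and (8) are immediate. The method therefore cycles with period two.

*Example 6.* Let $s<-1/2$, $r>-1/2$, and $\beta=-2-4s$. Take $C=-\beta$, $S_B=(-\infty,2]$, and

$$X^k=0,\qquad Y^k=(-1)^k,\qquad\Lambda^k=-\beta+(-1)^k\beta/2.$$

The numerator in (6) is $-2\beta+\frac32(-1)^k\beta<0$, so $X^{k+1}=0$. By (11), the argument of the projection in (7) equals $(-1)^{k+1}=Y^{k+1}\in S_B$. Equation (8) is immediate, and the method again cycles.

In both examples $\beta$ depends on the proximal parameter. They do not determine the exact range of convergence for a fixed $\beta$, nor do they address the boundary values $r=-1/2$ and $s=-1/2$.

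## 6. Conclusions

We have reproved that, under Slater's condition, the proximal ADM for problem (1) converges in all three variables for $\beta>0$ and $r,s>-1/2$. One inequality, read off from the projection formulas, gives convergence of the primal iterates, and a cluster point argument then gives convergence of the multipliers. Among lower bounds on $r$ and $s$ that do not depend on $\beta$, the constant $-1/2$ is the best possible.

## References

[1] S. Boyd and L. Xiao, "Least-squares covariance matrix adjustment," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, no. 2, pp. 532–546, 2005.

[2] N. J. Higham, "Computing the nearest correlation matrix—a problem from finance," *IMA Journal of Numerical Analysis*, vol. 22, no. 3, pp. 329–343, 2002.

[3] H. Qi and D. Sun, "A quadratically convergent Newton method for computing the nearest correlation matrix," *SIAM Journal on Matrix Analysis and Applications*, vol. 28, no. 2, pp. 360–385, 2006.

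[4] Y. Gao and D. Sun, "Calibrating least squares semidefinite programming with equality and inequality constraints," *SIAM Journal on Matrix Analysis and Applications*, vol. 31, no. 3, pp. 1432–1457, 2009.

[5] B. He, M. Xu, and X. Yuan, "Solving large-scale least squares semidefinite programming by alternating direction methods," *SIAM Journal on Matrix Analysis and Applications*, vol. 32, no. 1, pp. 136–152, 2011.

[6] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers and Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[7] J. Eckstein, "Some saddle-function splitting methods for convex programming," *Optimization Methods and Software*, vol. 4, pp. 75–83, 1994.

[8] B. He, L.-Z. Liao, D. Han, and H. Yang, "A new inexact alternating directions method for monotone variational inequalities," *Mathematical Programming*, vol. 92, no. 1, pp. 103–118, 2002.

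[9] M. Xu, Y. Zhang, Q. Huang, and Z. Yang, "Proximal alternating direction method with relaxed proximal parameters for the least squares covariance adjustment problem," *Abstract and Applied Analysis*, vol. 2014, Article ID 598563, 10 pages, 2014.

[10] M. Li, D. Sun, and K.-C. Toh, "A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization," *SIAM Journal on Optimization*, vol. 26, no. 2, pp. 922–950, 2016.

[11] Y. Gu and N. Yamashita, "Alternating direction method of multipliers with variable metric indefinite proximal terms for convex optimization," arXiv:1906.12112, 2019.

[12] N. Zhang, B. Liu, and L. Zhang, "Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning," arXiv:2609.38808, 2026.

[13] L. Chen, D. Sun, and K.-C. Toh, "A note on the convergence of ADMM for linearly constrained convex optimization problems," arXiv:1507.02051, 2015.

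[14] M. Fazel, T. K. Pong, D. Sun, and P. Tseng, "Hankel matrix rank minimization with applications to system identification and realization," *SIAM Journal on Matrix Analysis and Applications*, vol. 34, no. 3, pp. 946–977, 2013.

[15] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.
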